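\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bp}{\mathbf{p}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{remark}{Remark}

\title{Online Multi-task Learning with Global Losses:\\ the Trade-off between Time and Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online multi-task learning under hard constraints when the
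loss of a round is an arbitrary bounded function $F$ of finitely many
averages over the tasks, such as an $\ell_p$ norm or a mean--variance
criterion. For every $F$ we determine, up to a factor of order $\ln^3 k$,
the smallest per-round regret that can be guaranteed in polynomial time
of degree $k$. It is a second-order modulus of smoothness of $F$. The
upper bound holds for all constraints described by a layered graph, and
the lower bound holds for all forecasters under the gap exponential-time
hypothesis. It follows that only additive losses allow a vanishing
per-round regret with a fixed degree, and that exactly the continuous
losses have a polynomial-time approximation scheme. For the $\ell_p$ norm
the optimal per-round regret is $(1-1/p)\,k^{-1/p}$, up to constant factors.
\end{abstract}

\section{Introduction}

In online multi-task learning a decision maker faces many repeated games
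that are tied to each other, see \cite{DLS07,ABR07,LPS09}. Two kinds of
ties are of interest here. One is a {\sl global loss}, which combines the
losses of the tasks in a nonlinear way \cite{DLS07}. The other is a
{\sl hard constraint} on the actions that may be taken together
\cite{LPS09}.

To fix ideas, think of a carrier that assigns, every day, a delivery
option to each customer along a route. Capacities and timetables rule out
most assignments. The carrier would rather delay everybody slightly than
fail a few customers badly, so it judges a day by an $\ell_p$ norm of the
delays, or by the fate of the worst-served tenth of its customers.
Statistically this changes little, as exponential weights over all legal
assignments have a regret of order $\sqrt n$ after $n$ days for any
bounded criterion. But there are exponentially many assignments. Which
criteria can be learned with a reasonable amount of computation, and how
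well?
\medskip

For the sum of the losses, \cite{LPS09} show that Markovian constraints
lead to an online shortest path problem, which is solved efficiently by
the method of \cite{TW03}. In their Section~8.2 they propose to track a
recursively computable global loss by one more hidden state, and name the
maximum and the minimum as cases in which few states suffice. Exponential
weights depend on all past rounds, however, so this state has to store one
running value per round. Our lower bounds show that the difficulty cannot
be avoided. Later work on non-additive path losses treats particular
families: rational and tropical losses in \cite{CKMW15}, with polynomial
time for the former under further assumptions on the experts, and
count-based gains, which become additive on a larger graph, in
\cite{CKM19}. On the negative side, \cite{BCET19} prove hardness results
for the max-loss, both online and offline. To our knowledge, neither a
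classification of global losses nor a tight relation between running time
and regret was known, even for the Euclidean norm.
\medskip

We give both, for all global losses that depend on a fixed number of
averages over the tasks. This class contains every symmetric function of
task losses that take finitely many values. The answer may be described as
follows. Suppose that one estimates the global loss by evaluating it on
$k$ tasks drawn at random. Up to logarithmic factors, {\sl the worst-case
bias of this estimate is the best per-round regret achievable in
polynomial time of degree $k$}. No convexity, monotonicity or continuity
is assumed. For the usual examples we obtain the rate up to constant
factors. We work throughout with full information, and the lower bounds
are conditional on a standard complexity assumption.

Our forecaster enumerates the actions of a few random tasks and linearizes
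the loss around the resulting estimate. This idea goes back to the
exhaustive sampling of \cite{AKK99}; see also \cite{CCD15}. Here the
sampled tasks have a second role, as they cut the constraint into
independent pieces. The lower bound turns any departure of the loss from
additivity into a hard instance. A trade-off between degree and accuracy
for a different problem, dense constraint satisfaction, was obtained under
the same assumption by \cite{MR17}. The bias mentioned above is the error
of approximation by Bernstein polynomials, whose relation to moduli of
smoothness is classical \cite{DT87,Tot94}. It has recently been shown to
govern a statistical question as well, the minimax regret for proper
losses \cite{UC26}.

\section{Setup and notation}

There are $M$ tasks with $N$ actions each. The constraint is given by a
directed graph with $M$ layers of at most $W$ vertices, whose edges join
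consecutive layers. Each vertex of layer $j$ is labeled by an action of
task $j$. The set $\cA$ of legal vectors of actions $\bx=(x_1,\ldots,x_M)$
is identified with the set of paths from the first layer to the last one,
so $|\cA|\leq W^M$. The Markovian constraints of \cite{LPS09}, with hidden
state space $\mathcal S$, are of this form with $W=N|\mathcal S|$. In the
absence of constraints, $W=N$.

Fix $d\geq 2$ and let $\Delta$ be the simplex of probability vectors in
$\mathbb R^d$, with vertices $e_1,\ldots,e_d$. In round $t$, action $x$ in
task $j$ has a loss vector $\ell_t^{(j)}(x)\in\Delta$. Given a known
function $F:\Delta\to[0,1]$, the global loss of $\bx$ is
\[
F\bigl(z_t(\bx)\bigr)\,,\qquad\mbox{where}\quad
z_t(\bx)=\frac1M\sum_{j=1}^M \ell_t^{(j)}(x_j)~.
\]
When the task losses take $d$ values, coded by $e_1,\ldots,e_d$, the vector
$z_t(\bx)$ is their empirical distribution. In each round the forecaster
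draws $\bX_t\in\cA$ and then sees all loss vectors of that round. These
are arbitrary and fixed in advance (see however Remark~\ref{rk:adapt}).
The regret is
\[
R_n=\sum_{t=1}^n F\bigl(z_t(\bX_t)\bigr)-\min_{\bx\in\cA}\sum_{t=1}^n F\bigl(z_t(\bx)\bigr)~.
\]

We say that $\epsilon>0$ is {\sl achievable with degree $k$} if for every
finite set $\cU\subset\Delta$ there is a randomized algorithm with the
following property. Given a graph, it fixes a deterministic horizon
$n\geq1$, plays $n$ rounds in total time $W^k\,\mathrm{poly}(M)$, and
ensures $\E R_n\leq\epsilon n$ for all sequences of loss vectors in $\cU$.
(By restarting, the same per-round regret is obtained at all multiples of
$n$.) The algorithm and the polynomial may depend on $F,k,\epsilon$ and
$\cU$. The set $\cU$ only serves to avoid assumptions on how real numbers
and $F$ are represented. The quantity we study is
\[
\epsilon_F(k)=\inf\bigl\{\epsilon:\ \epsilon\mbox{ is achievable with degree }k\bigr\}~.
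\]

For a random element $Z$ of $\Delta$ with finitely many values, we write
$\cJ_F(Z)=\E F(Z)-F(\E Z)$. When $Z$ is uniform on two points $a$ and $b$,
we denote this by $\cJ_F(a,b)$. With $\Phi(z)=\sum_i z_i\ln z_i$, the
number $\cJ_\Phi(a,b)$ is the Jensen--Shannon divergence. We measure the
non-additivity of $F$ by
\begin{align*}
\omega_k=\omega_k(F)&=\sup\bigl\{|\cJ_F(a,b)|:\ \cJ_\Phi(a,b)\leq 1/k\bigr\}~,\\
\tau_k&=\sup\bigl\{|\cJ_F(a,b)|:\ \|a-b\|_1\leq 2/k\bigr\}~.
\end{align*}
For $d=2$, the first quantity is equivalent to the second-order modulus of
\cite{DT87} at scale $k^{-1/2}$. The lower bounds rely on the randomized
gap exponential-time hypothesis \cite{Din16,MR17}.

\begin{ass}\label{ass}
There are $c_0,\delta,D>0$ such that no bounded-error randomized algorithm
running in time $O(2^{c_0\nu})$ distinguishes, among 3-CNF formulas with
$\nu$ variables and at most $D\nu$ clauses, the satisfiable ones from those
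in which every assignment violates at least a fraction $\delta$ of the clauses.
\end{ass}

Below, $c,C$ denote positive constants that depend at most on those of
Assumption~\ref{ass}, while $c_d,C_d$ may also depend on $d$. Our main
result is the following.

\begin{theorem}\label{th:main}
For all $F:\Delta\to[0,1]$ and all integers $k\geq5$,
\[
c_d\,\max\left\{\frac{\omega_k}{\ln^3k}\,,\ \tau_k\right\}\ \leq\ \epsilon_F(k)\ \leq\ C_d\,\omega_k~.
\]
The upper bound is unconditional and the lower bound holds under
Assumption~\ref{ass}.
\end{theorem}

\begin{corollary}\label{cor:tri}
Under Assumption~\ref{ass}, global losses fall into three classes.
\begin{enumerate}
\item If $F$ is affine, then $\epsilon_F(k)=0$ for all $k\geq5$.
\item If $F$ is continuous and not affine, then $\epsilon_F(k)>0$ for all
$k\geq5$, and $\epsilon_F(k)\to0$ as $k\to\infty$.
\item If $F$ is not continuous, then $\inf_{k\geq5}\epsilon_F(k)>0$.
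\end{enumerate}
In particular, a forecaster with running time $\mathrm{poly}(M,W,n)$ and
regret $\mathrm{poly}(M,W)\,n^{1-\alpha}$ for some $\alpha>0$ can exist only
if $F$ is affine.
\end{corollary}

\subsection*{Structure of the paper}
We first illustrate the result on four examples. Section~\ref{sec:approx}
shows that $\omega_k$ controls the error of a local linearization of $F$,
and Section~\ref{sec:upper} builds a forecaster on this fact. The lower
bound is proved in Section~\ref{sec:lower}. The last section discusses the
role of the constraints, general symmetric norms, and the case of two actions.

\section{Motivating examples}\label{sec:ex}

When $d=2$ we identify $z\in\Delta$ with its first coordinate.

\begin{exam}[$\ell_p$ norms]\label{ex:p}
Let $1\leq p<\infty$ and code a task loss $u\in[0,1]$ by $(u^p,1-u^p)$.
Then $F(z)=z^{1/p}$ gives the normalized norm
$\bigl(\frac1M\sum_j u_j^p\bigr)^{1/p}$.
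\end{exam}

\begin{exam}[Worst-served tasks]\label{ex:top}
For losses in $\{0,1\}$ and $0<\alpha<1$, the average loss over the worst
fraction $\alpha$ of the tasks is $F(z)=\min\{z/\alpha,1\}$.
\end{exam}

\begin{exam}[Smooth criteria]\label{ex:smooth}
Code $u\in[0,1]$ by $(u^2,u-u^2,1-u)$. The mean plus the variance of the
task losses is then a quadratic function on $\Delta$. More generally, we
consider here any non-affine $F$ that is twice continuously differentiable
on $\Delta$.
\end{exam}

\begin{exam}[Order statistics]\label{ex:max}
For losses in $\{0,1\}$, the maximum, the minimum and the median are the
indicators of $z>0$, $z=1$ and $z\geq1/2$.
\end{exam}

The table gives the order of $\epsilon_F(k)$ as $k\to\infty$, and the order
of the degree that is necessary and sufficient for a regret $\epsilon n$.
The entries are tight up to constants depending on $F$, as we check in
Section~\ref{sec:rates}.
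\begin{center}
\begin{tabular}{llll}
\hline
Ex. & Global loss & $\epsilon_F(k)$ & Degree \\
\hline
\ref{ex:p}. & $\ell_p$ norm, $1<p<\infty$ & $(1-1/p)\,k^{-1/p}$ & $\epsilon^{-p}$\\
\ref{ex:top}. & worst fraction $\alpha$ & $k^{-1/2}$ & $\epsilon^{-2}$\\
\ref{ex:smooth}. & smooth, not affine & $k^{-1}$ & $\epsilon^{-1}$\\
\ref{ex:max}. & maximum, minimum, median & $1$ & none suffices\\
\hline
\end{tabular}
\end{center}

\section{Approximation by additive losses}\label{sec:approx}

Let $\chi^2(w,z)=\sum_i(w_i-z_i)^2/z_i$, with $0/0=0$. The number
$\cJ_\Phi(Z)$ is the expected Kullback--Leibler divergence of $Z$ from
$\E Z$, hence
\begin{equation}\label{eq:kl}
0\leq\cJ_\Phi(Z)\leq\E\,\chi^2(Z,\E Z)~.
\end{equation}
For $z=(a+b)/2$, the Cauchy--Schwarz inequality and
$(1+\rho)\ln(1+\rho)+(1-\rho)\ln(1-\rho)\geq\rho^2$ give
\begin{equation}\label{eq:js}
\|a-z\|_1^2\leq\chi^2(a,z)\leq2\,\cJ_\Phi(a,b)\,,\qquad\mbox{and thus}\qquad
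\omega_{2q^2}\leq\tau_q~.
\end{equation}
Here and in the sequel, $q\geq2$ is an integer. The first lemma passes from
midpoints of nearby vectors to arbitrary averages. Its proof adapts the
parabola technique of \cite{BB64}, with the entropy in place of the parabola.

\begin{lemma}\label{lem:jensen}
For every random element $Z$ of $\Delta$ with finitely many values,
\[
|\cJ_F(Z)|\leq\omega_q\bigl(2(d-1)+q\,\cJ_\Phi(Z)\bigr)~.
\]
\end{lemma}

\begin{proof}
Suppose first that $Z$ takes two values $a$ and $b$. Fix $\xi>0$. Let $f$
be the function
\[
s\in[0,1]\ \mapsto\ \bigl(F+q(\omega_q+\xi)\Phi\bigr)\bigl((1-s)a+sb\bigr)
\]
minus its chord, so that $f(0)=f(1)=0$. We claim that
$f^*=\sup f\leq2\omega_q+2\xi$. We may assume $f^*>0$ and pick
$s\in(0,1)$ with $f(s)>f^*-\xi$. For $0\leq u\leq u_0=\min\{s,1-s\}$, let
$a_u$ and $b_u$ be the points with parameters $s-u$ and $s+u$. Then
\[
\cJ_F(a_u,b_u)+q(\omega_q+\xi)\,\cJ_\Phi(a_u,b_u)=\frac{f(s-u)+f(s+u)}2-f(s)<\xi~.
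\]
Therefore $\cJ_\Phi(a_u,b_u)$ never equals $1/q$. It is continuous in $u$
and vanishes at $0$, so it is below $1/q$ at $u_0$. At $u=u_0$ the
left-hand side is thus at least $-\omega_q$, and the middle term is at
most $f^*/2-f^*+\xi$. This proves the claim.

The value of $f$ at the parameter of $\E Z$ is
$-\cJ_F(Z)-q(\omega_q+\xi)\cJ_\Phi(Z)$. Letting $\xi\to0$ and repeating the
argument with $-F$, we get $|\cJ_F(Z)|\leq\omega_q(2+q\cJ_\Phi(Z))$.

In general, let $Z''$ be $Z$ conditioned on taking one of two given values,
an event of probability $p$, and let $Z'$ be obtained from $Z$ by replacing
both values by $\E Z''$. Then $\cJ(Z)=\cJ(Z')+p\,\cJ(Z'')$, both for $F$
and for $\Phi$. By induction, the lemma holds when $Z$ has at most $d$
values. Finally, the laws on a given finite subset of $\Delta$ with a given
mean form a polytope, defined by nonnegativity and $d$ linear equations.
Its extreme points have at most $d$ atoms, and $\cJ_F$ and $\cJ_\Phi$ are
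affine on it.
\end{proof}

The moduli therefore decay at most polynomially: for integers $q'\geq q$ and $L\geq1$,
\begin{equation}\label{eq:doubling}
\omega_{q'}\leq\omega_q\leq(2d+q'/q)\,\omega_{q'}\qquad\mbox{and}\qquad\tau_q\leq L^2\,\tau_{Lq}~.
\end{equation}
The last inequality holds because a second difference with step $Lv$ is a
sum of $L^2$ second differences with step $v$ on the same segment.

Now let $r\in\Delta$ have all its coordinates at least $1/(dq)$, and let
$i_0$ index a largest one. For $i\ne i_0$, put $\lambda_i=\sqrt{r_i/(2dq)}$
and $v_i=\lambda_i(e_i-e_{i_0})$. Then $r\pm v_i\in\Delta$ and
$\chi^2(r\pm v_i,r)\leq1/q$. We define the affine function
\[
\Lambda_r(w)=F(r)+\sum_{i\ne i_0}\frac{w_i-r_i}{\lambda_i}\cdot\frac{F(r+v_i)-F(r-v_i)}2~.
\]
Since $\lambda_i\geq1/(2dq)$, it varies by at most $2dq$ over $\Delta$.

\begin{lemma}\label{lem:lin}
For all $w\in\Delta$,
$\ |F(w)-\Lambda_r(w)|\leq3d^2\,\omega_q\bigl(1+q\chi^2(w,r)\bigr)$.
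\end{lemma}

\begin{proof}
The function $H=F-\Lambda_r$ satisfies $H(r)=0$ and
$|H(r\pm v_i)|=|\cJ_F(r+v_i,r-v_i)|\leq\omega_q$. Write
$w-r=\sum_{i\neq i_0} a_iv_i$, and set $y=q\chi^2(w,r)$ and $A=\sum|a_i|$.
By Cauchy--Schwarz, $A\leq d\sqrt{2y}\leq d(1+y)$. Let $Z$ equal $w$ with
probability $1/(1+A)$, and $r-\mathrm{sign}(a_i)v_i$ with probability
$|a_i|/(1+A)$. Then $\E Z=r$, so $\cJ_F(Z)=\E H(Z)$. By (\ref{eq:kl}),
$q\cJ_\Phi(Z)\leq(y+A)/(1+A)$. Lemma~\ref{lem:jensen}, multiplied by $1+A$,
yields
\[
|H(w)|\leq A\omega_q+\omega_q\bigl(2(d-1)(1+A)+y+A\bigr)
\leq\omega_q\bigl(2d(1+A)+y\bigr)\leq3d^2\omega_q(1+y)~.\qedhere
\]
\end{proof}

\section{An efficient forecaster based on online shortest paths}\label{sec:upper}

We use the following property of exponential weights
\cite[Theorem~2.2]{CL06}. Suppose that there are at most $|\cA|$ experts
and that, in each round, their losses lie in an interval of length $L$.
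With learning rate $\eta_L=L^{-1}\sqrt{8\ln|\cA|/n}$, and for every
sequence of losses, the cumulative mean loss exceeds that of any expert by
at most $L\sqrt{(n/2)\ln|\cA|}$.

\subsection{Pinning a few tasks}

Before the first round, draw $U_1,\ldots,U_q$ independent and uniform on
$(0,1]$, and select the layers
\[
J_l=\bigl\lceil M(l-1+U_l)/q\bigr\rceil\,,\qquad l=1,\ldots,q~.
\]
Repetitions are allowed. The other layers form runs of consecutive
layers, each of length at most $2M/q$. The {\sl pin} of a path is the list
of its vertices in layers $J_1,\ldots,J_q$. There are at most
$\min\{W^q,|\cA|\}$ pins. We denote by $\cA_\pi$ the set of paths with pin
$\pi$. In round $t$, the pin $\pi$ provides the estimate
\[
r_t^\pi=\frac1{q+d}\left(\sum_{i=1}^de_i+\sum_{l=1}^q\ell_t^{(J_l)}(x_{J_l})\right)
\]
of $z_t(\bx)$, which is the same for all $\bx\in\cA_\pi$. Its coordinates
are at least $1/(q+d)\geq1/(dq)$. We associate with it the convex
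quadratic function
\[
\Psi_t^\pi(w)=\Lambda_{r_t^\pi}(w)+12d^3\,\omega_q\bigl(1+q\chi^2(w,r_t^\pi)\bigr)~.
\]

\subsection{The forecaster and its regret}

For each pin $\pi$, define recursively a distribution on $\cA_\pi$ and a
point of $\Delta$ by
\begin{equation}\label{eq:pt}
\bp_t^\pi(\bx)\ \propto\ \exp\left(-\eta_L\sum_{s<t}\nabla\Psi_s^\pi(\mu_s^\pi)\cdot z_s(\bx)\right),
\qquad
\mu_t^\pi=\sum_{\bx\in\cA_\pi}\bp_t^\pi(\bx)\,z_t(\bx)~,
\end{equation}
where $L=25d^4q^2$. The point $\mu_t^\pi$ is computed at the end of round
$t$. The forecaster draws a pin $\pi$ with probability proportional to
\[
\exp\left(-\eta_1\sum_{s<t}\min\bigl\{1,\Psi_s^\pi(\mu_s^\pi)\bigr\}\right)
\]
and then draws $\bX_t$ from $\bp_t^\pi$.

\begin{theorem}\label{th:upper}
For all $F$, all $q\geq2$, all graphs and all sequences of loss vectors in
$\Delta$, this forecaster satisfies
\[
\E R_n\leq21\,d^4\left(\omega_q\,n+q^2\sqrt{n\ln|\cA|}\right).
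\]
\end{theorem}

\begin{proof}
We first fix $J_1,\ldots,J_q$ and show that for all $t$ and $\pi$,
\begin{equation}\label{eq:dom}
\sum_{\bx\in\cA_\pi}\bp_t^\pi(\bx)\,F\bigl(z_t(\bx)\bigr)\leq\Psi_t^\pi(\mu_t^\pi)~.
\end{equation}
Drop the indices, let $Z=z_t(\bX)$ with $\bX$ drawn from $\bp_t^\pi$, and
put $y=q\chi^2(\mu,r)$. The exponent in (\ref{eq:pt}) is a sum over tasks,
so the pieces of $\bX$ in different runs are independent. Each run
contributes a number in $[0,2/q]$ to $Z_i$, and the pinned layers contribute
constants. Hence $\mathrm{Var}\,Z_i\leq2\mu_i/q$. Moreover,
$\sum_i\mu_i/r_i\leq d+d\sqrt y$ by Cauchy--Schwarz. Therefore
\[
1+q\,\E\chi^2(Z,r)=1+y+q\sum_i\frac{\mathrm{Var}\,Z_i}{r_i}
\leq1+y+2d+2d\sqrt y\leq4d(1+y)~,
\]
and (\ref{eq:dom}) follows from Lemma~\ref{lem:lin}. In particular, the
losses assigned to the pins lie in $[0,1]$ and dominate their true mean losses.

Let $\bx^*$ be a best path, $\pi^*$ its pin, and $z_t^*=z_t(\bx^*)$. The
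linear function $w\mapsto\nabla\Psi_t^\pi(\mu_t^\pi)\cdot w$ varies over
$\Delta$ by at most $2dq+24d^4q^2\leq L$. By convexity and the bound for
exponential weights,
\[
\sum_{t=1}^n\Bigl(\Psi_t^{\pi^*}(\mu_t^{\pi^*})-\Psi_t^{\pi^*}(z_t^*)\Bigr)
\leq\sum_{t=1}^n\nabla\Psi_t^{\pi^*}(\mu_t^{\pi^*})\cdot(\mu_t^{\pi^*}-z_t^*)
\leq L\sqrt{(n/2)\ln|\cA|}~.
\]
Applying the same bound to the choice of the pin, and averaging over
$J_1,\ldots,J_q$, we obtain
\begin{equation}\label{eq:sum}
\E\sum_{t=1}^nF\bigl(z_t(\bX_t)\bigr)\leq\sum_{t=1}^n\E\,\Psi_t^{\pi^*}(z_t^*)+(L+1)\sqrt{(n/2)\ln|\cA|}~.
\end{equation}

It remains to see that $r=r_t^{\pi^*}$ is close to $z=z_t^*$. We have
$r_i=(1+S_i)/(q+d)$, where $S_i$ is a sum of $q$ independent variables with
values in $[0,1]$ and $\E S_i=qz_i$. Since $u^x\leq1-(1-u)x$ for
$u\in(0,1]$ and $x\in[0,1]$, we get, whenever $z_i>0$,
\[
\E\frac1{1+S_i}=\int_0^1\E\,u^{S_i}\,\mathrm du\leq\int_0^1e^{-(1-u)qz_i}\,\mathrm du\leq\frac1{qz_i}~.
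\]
Thus $\E\chi^2(z,r)=\sum_iz_i^2\,\E[1/r_i]-1\leq d/q$. By
Lemma~\ref{lem:lin},
\[
\E\,\Psi_t^{\pi^*}(z_t^*)\leq F(z_t^*)+(12d^3+3d^2)(1+d)\,\omega_q\leq F(z_t^*)+21d^4\omega_q~.
\]
Substituting this in (\ref{eq:sum}) gives the result.
\end{proof}

\begin{remark}\label{rk:adapt}
One may instead run the outer exponential weights over all possible lists
$(J_1,\ldots,J_q)$ together with their pins, at a cost multiplied by at most
$M^q$. For every realized sequence of losses, some list does at least as
well as the average in (\ref{eq:sum}). By the Hoeffding--Azuma inequality,
the bound then holds with probability $1-\xi$ against adaptive opponents,
with an additional term $\sqrt{(n/2)\,q\ln M}+\sqrt{(n/2)\ln(1/\xi)}$.
\end{remark}

\subsection{Complexity of the procedure}

For each pin, (\ref{eq:pt}) is the exponentially weighted distribution of
a shortest path problem with additive losses. Its marginals, and a sample
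from it, are computed by a forward and a backward pass over at most $MW^2$
edges \cite{TW03,LPS09}. A round therefore takes $O(dqMW^{q+2})$ arithmetic
operations and $O(dW^q)$ evaluations of $F$. The cost is linear in the
number of tasks.

If the loss vectors belong to a finite set $\cU$, only finitely many points
$r_t^\pi$ can occur, whatever the graph, and the coefficients of the
functions $\Psi_t^\pi$ can be tabulated. The proof of Theorem~\ref{th:upper}
applies to whichever losses are actually passed to the exponential weights.
Computing these losses within $\xi$, and sampling within $\xi$ in total
variation, therefore adds only $O(\xi n)$ to the regret, and requires a
number of bits logarithmic in $MWn/\xi$.

For any $\epsilon>21d^4\omega_q$, a horizon of order $1+M\ln W$ now gives
$\E R_n\leq\epsilon n$. Hence $\epsilon_F(q+3)\leq21d^4\omega_q$. Together
with (\ref{eq:doubling}), this is the upper bound of Theorem~\ref{th:main}.

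\section{A matching lower bound}\label{sec:lower}

A large $\omega_q$ only says that $F$ is far from affine on one segment. We
first show that this is visible under resampling of the task losses. We
then let the clauses of a formula decide which losses are resampled.

\subsection{The bias of sampling}

For a bounded function $H$ on $\Delta$, let $B_qH(z)$ be the expected value
of $H$ at the empirical distribution of $q$ independent draws from $z$.
This is the Bernstein polynomial of $H$. The bias mentioned in the
introduction is $b_q=\|B_qF-F\|_\infty$. For $d=2$ and continuous $F$, it is
of the same order as $\omega_q$ by \cite{Tot94}. We need an inequality valid
in all dimensions, which we derive from the genealogy of the Wright--Fisher
model \cite{Kin82}.

\begin{lemma}\label{lem:bern}
For all $F$ and $q\geq2$, $\ b_q/(3d)\leq\omega_q\leq C\,b_q\ln q$.
\end{lemma}

\begin{proof}
The empirical distribution $Z$ of $q$ draws from $z$ satisfies
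$\E\chi^2(Z,z)\leq d/q$. The first inequality thus follows from
(\ref{eq:kl}) and Lemma~\ref{lem:jensen}.

For the second one, write $B=B_q$ and consider successive generations of
$q$ individuals. Those of the first generation have independent types drawn
from $z$. Each later individual copies the type of a parent chosen
uniformly and independently in the previous generation. Then $B^sH(z)$ is
the expected value of $H$ at the empirical distribution of generation $s$.

Let $L_s$ be the number of individuals of the first generation with
descendants in generation $s$, and let $y_s=\E L_s-1$. The expected number
of distinct parents of $l\leq q$ individuals is
\[
q\bigl(1-(1-1/q)^l\bigr)\leq l-\binom l2\frac1q+\binom l3\frac1{q^2}\leq l-\frac{l(l-1)}{3q}~.
\]
Following the ancestors backwards and using Jensen's inequality, we get
$y_{s+1}\leq y_s-y_s(y_s+1)/(3q)$, with $y_1=q-1$. This implies both
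$1/y_{s+1}\geq1/y_s+1/(3q)$ and $y_{s+1}\leq e^{-1/(3q)}y_s$, so that
\begin{equation}\label{eq:ys}
y_s\leq\min\bigl\{3q/s,\ q\,e^{-(s-1)/(3q)}\bigr\}~.
\end{equation}

Now take $a,b$ with $\cJ_\Phi(a,b)\leq1/q$, and let $z$ be their midpoint.
By (\ref{eq:js}), $x=\chi^2(a,z)\leq2/q$. For $1\leq l\leq q$, bounding the
squared $\ell_1$ distance by the $\chi^2$ divergence gives
\[
\left\|\frac{a^{\otimes l}+b^{\otimes l}}2-z^{\otimes l}\right\|_1^2
\leq\frac{(1+x)^l+(1-x)^l}2-1\leq\binom l2x^2\cosh(lx)\leq\frac{16(l-1)^2}{q^2}~.
\]
The genealogy is independent of the types. Given the genealogy, generation
$s$ is a function of $L_s$ independent draws. Consequently,
\begin{equation}\label{eq:smooth}
\omega_q(B^sH)\leq4\,\|H\|_\infty\,y_s/q~.
\end{equation}
Finally, for every $J\geq1$,
\[
F=(F-BF)+\sum_{j=0}^{J-1}B^{2^j}\bigl(F-B^{2^j}F\bigr)+B^{2^J}F~,
\]
and $\|F-B^sF\|_\infty\leq s\,b_q$ because $B$ is a contraction. The modulus
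$\omega_q$ is a seminorm, so (\ref{eq:smooth}) and the limit $J\to\infty$ give
\[
\omega_q\leq2b_q+4b_q\sum_{j\geq0}2^jy_{2^j}/q~.
\]
By (\ref{eq:ys}), each term with $2^j\leq q^2$ is at most $3$. Each other
term is at most $2^j\exp\bigl(-(2^{j/2}-1)/3\bigr)$, which is summable.
\end{proof}

\subsection{Collapsing pairs of losses}

An {\sl array} $h$ consists of $Q$ pairs $(h_{l,+},h_{l,-})$ of elements of
$\Delta$. To {\sl collapse} a pair is to replace both of its members by one
of them, chosen by a fair coin. For $0\leq m\leq Q$, collapse independently
the pairs of a uniformly random set of size $m$, and let $G_h(m)$ be the
expected value of $F$ at the average of the $2Q$ resulting vectors.
Collapsing one more pair moves the average by
$\pm(h_{l,+}-h_{l,-})/(2Q)$, so
\begin{equation}\label{eq:step}
|G_h(m+1)-G_h(m)|\leq\tau_Q~.
\end{equation}

Conversely, let $\|a-b\|_1\leq2/Q$. The coordinatewise minimum of $a$ and
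$b$ has mass at least $1-1/Q$. Hence there are $w,h_+,h_-\in\Delta$ with
\begin{equation}\label{eq:single}
a=(1-1/Q)\,w+h_+/Q\,,\qquad b=(1-1/Q)\,w+h_-/Q~.
\end{equation}
In the array formed by $(h_+,h_-)$ and $Q-1$ copies of $(w,w)$, collapsing
the first pair changes the expected value of $F$ by $\cJ_F(a,b)$, and the
other pairs have no effect. Thus $\beta_Q=\sup_h|G_h(Q)-G_h(0)|$ is at least
$\tau_Q$.

\begin{lemma}\label{lem:array}
For all $Q\geq2$, $\ \omega_Q\leq C_d\,\beta_Q\ln^2Q$.
\end{lemma}

\begin{proof}
Let the entries of $h$ be independent empirical distributions of $2^j$
draws from $z$. Then $\E G_h(0)=B_{2^{j+1}Q}F(z)$ and
$\E G_h(Q)=B_{2^jQ}F(z)$, so these two numbers differ by at most $\beta_Q$.
We sum over $0\leq j<J=\lceil\log_2(2Q)\rceil$. By Lemma~\ref{lem:bern} and
(\ref{eq:js}),
\[
b_Q\leq J\beta_Q+b_{2^JQ}\leq J\beta_Q+3d\,\omega_{2Q^2}\leq(J+3d)\,\beta_Q~.
\]
The second inequality of Lemma~\ref{lem:bern} completes the proof.
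\end{proof}

\subsection{Reduction from a satisfiability problem}

A not-all-equal clause consists of three literals, possibly repeated, and
is violated when they have the same value. Among its three pairs of
literals, exactly two disagree when it is satisfied, and none when it is
violated. Assumption~\ref{ass} implies the following statement, with new
constants $c_0,\delta\in(0,1)$ and an integer $D$. For not-all-equal formulas
with $\nu$ variables, each occurring in at most $D$ clauses, time
$O(2^{c_0\nu})$ does not suffice to distinguish satisfiable formulas from
those in which every assignment violates at least $\delta\nu$ clauses.

This follows from standard reductions, which keep the size linear and the
gap constant. One adds a common new variable to all clauses, splits each
resulting not-all-equal clause of length four in two by a fresh variable,
and applies the expander construction of \cite{PY91}, in which $x=y$ is
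written as the clause $(x,x,\neg y)$.

Given $k\geq5$, we set from now on
\[
q=\lceil4/c_0\rceil\,k\,,\qquad Q=3q\,,\qquad\theta=\delta/(6D)\,,\qquad
s(m)=\min\bigl\{\lfloor m/2\rfloor,\,Q-m\bigr\}~.
\]
For a function $G$ on $\{0,\ldots,Q\}$ and a real $u\in[0,Q]$, we denote by
$\underline G(u)$ the minimum of $G$ over the integers in $[0,u]$.

\begin{proposition}\label{prop:red}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item[(i)] Let $h$ be an array and let $G$ be either $G_h$ or
$G_h(Q-\cdot\,)$. If $2\leq m\leq Q-1$ and $G(m)=\underline G(m)$, then
\[
\epsilon_F(k)\geq\frac\theta4\Bigl(\underline G\bigl(m-\theta s(m)\bigr)-G(m)\Bigr)~.
\]
\item[(ii)] $\epsilon_F(k)\geq2\theta\,\tau_Q$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take a formula with $\nu\geq q$ variables, and call an assignment {\sl bad}
if it violates at least $\delta\nu$ clauses. Divide the variables among
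$M=q$ tasks, at most $g=\lceil\nu/q\rceil$ to each. An action of a task
assigns values to its variables. We take $N=2^g$ and impose no constraint,
so that $W=N$ and vectors of actions are assignments.

In both parts we construct random losses, with values in a finite set
$\cU$ that does not depend on the formula, and numbers $G_0$ and $\gamma$
with the following property:
\begin{quote}
$(*)$ The expected global loss is at least $G_0$ for all assignments, equal
to $G_0$ for satisfying ones, and at least $G_0+\gamma$ for bad ones.
\end{quote}
This implies $\epsilon_F(k)\geq\gamma/2$. Indeed, suppose that $\gamma/2>0$
is achievable with degree $k$. Run the forecaster on independent copies of
these losses, and accept the formula if some $\bX_t$ is not bad. If all
assignments are bad, we never accept. If the formula is satisfiable, then
\[
\gamma n/2\geq\E R_n\geq\gamma\sum_{t=1}^n\mathbb P\{\bX_t\mbox{ is bad}\}~,
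\]
so we accept with probability at least $1/2$, and two runs raise this to
$3/4$. The running time is
$N^{k+2}\,\mathrm{poly}(\nu)=2^{(k+2)\nu/q}\,\mathrm{poly}(\nu)=O(2^{c_0\nu})$,
a contradiction.
\smallskip

{\sl Construction for (i).} Each task has six {\sl slots}, and its loss
vector is the average of the vectors in these slots. The global loss is
thus $F$ of the average of all $2Q$ slots. We group the slots into $Q$
pairs, label the pairs by a uniformly random permutation of
$1,\ldots,Q$, and draw independent uniform signs $\sigma_1,\ldots,\sigma_Q$.
Each slot reads a sign $\zeta$, which is either a constant or a literal of a
variable of its own task. If the slot belongs to pair $l$, it contains
$h_{l,\sigma_l\zeta}$. A pair is therefore collapsed when its two slots read
the same sign, and is left intact otherwise.

Call a pair {\sl active} if it is collapsed, in the case $G=G_h$, and if it
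is intact, in the other case. An assignment that makes $m'$ pairs active
has expected loss $G(m')$ over the labels and the signs $\sigma_l$. Using
constants, we can force a pair to be active or inactive. Given two
literals, we can also make a pair active exactly when they disagree, by
letting its slots read them, one of them negated if necessary. To
{\sl test} a clause is to do this for its three pairs of literals. A test
occupies six slots in the tasks that own the variables of the clause.
Clauses that involve disjoint sets of tasks can thus be tested simultaneously.

Each clause shares a task with fewer than $3Dg$ other clauses. Greedy
coloring divides the clauses into $3Dg$ classes, some possibly empty, within
which no two clauses share a task. Pad each class to exactly $q$ clauses
with satisfied clauses made of constants. Let $s=s(m)$, and note that
$1\leq s\leq q$. Choose a class uniformly at random, and test $s$ of its
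clauses, chosen uniformly without replacement. Of the remaining $Q-3s$
pairs, force $m-2s$ to be active and $Q-m-s$ to be inactive. The slots that
read constants fill the free positions of the tasks.

If an assignment violates $V$ of the tested clauses, it makes $m-2V$ pairs
active. Its expected loss is therefore $\E G(m-2V)$. This is at least
$G_0=G(m)$ because $G(m)=\underline G(m)$, with equality for a satisfying
assignment. Each clause of the formula is tested with probability
$s/(3Dgq)\geq s/(6D\nu)$. For a bad assignment we thus have
$\E V\geq\theta s$, and since $V\leq s$, the event $2V\geq\theta s$ has
probability at least $\theta/2$. This proves $(*)$ with
$\gamma=(\theta/2)\bigl(\underline G(m-\theta s)-G(m)\bigr)$. All loss vectors
are averages of six entries of $h$, so $\cU$ is finite.
\smallskip

{\sl Construction for (ii).} Let $\|a-b\|_1\leq2/Q$ and use the array given
by (\ref{eq:single}), without permuting the labels. Call the first pair
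active in whichever of its two states has the smaller expected loss. Choose
uniformly a clause and one of its three pairs of literals, and make the
first pair active exactly when these disagree. This happens with
probability $2/3$ times the fraction of satisfied clauses. As there are at
most $D\nu$ clauses, $(*)$ holds with $\gamma=4\theta\,|\cJ_F(a,b)|$.
\end{proof}

\subsection{End of the proof of the main result}

\begin{proof}[Proof of the lower bound of Theorem~\ref{th:main}]
In view of Proposition~\ref{prop:red}(ii), Lemma~\ref{lem:array} and
(\ref{eq:doubling}), it suffices to show that
$\epsilon_F(k)\geq c\,\beta_Q/\ln Q$. This is clear if
$\tau_Q\geq\beta_Q/8$. Otherwise choose $h$, and $G$ equal to $G_h$ or
$G_h(Q-\cdot\,)$, such that $G(0)-G(Q)\geq\beta_Q/2$. By (\ref{eq:step}),
\begin{equation}\label{eq:drop}
\underline G(1)-\underline G(Q-1)\geq\beta_Q/4~.
\end{equation}
Start from $u_0=Q-1$. Given $u_i$, let $m_i$ minimize $G$ over the integers
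in $[0,u_i]$. Stop if $m_i\leq1$, and otherwise set
$u_{i+1}=m_i-\theta s(m_i)$, which is at least $1$.

Since $s(m)\geq\min\{m/3,Q-m\}$ for $m\geq2$, each step divides the ratio
$u_i/(Q-u_i)$ by at least $1+\theta/3$. This ratio stays between $1/Q$ and
$Q$, so the procedure stops after at most $C\ln Q$ steps. At that point
$\underline G(u_i)=\underline G(1)$. By (\ref{eq:drop}), some step satisfies
\[
\underline G\bigl(m_i-\theta s(m_i)\bigr)-G(m_i)=\underline G(u_{i+1})-\underline G(u_i)\geq\frac{\beta_Q}{4C\ln Q}~,
\]
and Proposition~\ref{prop:red}(i) applies with $m=m_i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tri}]
By Lemma~\ref{lem:jensen}, $\omega_k=0$ if and only if $F$ is affine. If $F$
is continuous, then $\omega_k\to0$ by (\ref{eq:js}) and uniform continuity.
Conversely, if $\omega_k\to0$, then $F$ is a uniform limit of polynomials by
Lemma~\ref{lem:bern}. For a discontinuous $F$, the numbers
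$\tau_k\geq\omega_{2k^2}$ are therefore bounded away from zero. The three
cases now follow from Theorem~\ref{th:main}. Finally, a forecaster as in the
last statement would achieve every $\epsilon>0$ with one and the same degree.
\end{proof}

\subsection{Rates for the examples}\label{sec:rates}

In Example~\ref{ex:p}, let $\kappa=1-2^{1/p-1}$, which is of order $1-1/p$.
The function $1-\bigl((1+\rho)^{1/p}+(1-\rho)^{1/p}\bigr)/2$ is a power
series in $\rho^2$ with no constant term and nonnegative coefficients, so it
is at most $\kappa\rho^2$ on $[0,1]$. If the points $z(1\pm\rho)$ have
divergence at most $1/k$, then $z\rho^2\leq2/k$ by (\ref{eq:js}). Since
$z^{1/p}\rho^2\leq(z\rho^2)^{1/p}$, we get $\omega_k\leq\kappa(2/k)^{1/p}$.
The points $0$ and $1/k$ give $\tau_k\geq\kappa(2k)^{-1/p}$. Hence
$\epsilon_F(k)$ is of order $(1-1/p)k^{-1/p}$, with constants independent of
$p$. In Example~\ref{ex:max}, one has $\tau_k\geq1/2$.

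In Examples~\ref{ex:top} and~\ref{ex:smooth}, inequality (\ref{eq:js}) gives
$\omega_k=O(k^{-1/2})$ and $\omega_k=O(1/k)$, respectively. For the lower
bounds we apply Proposition~\ref{prop:red}(i) with $h_{l,\pm}=z\pm v$ and
$m=2q$, so that $s(m)=q$. In Example~\ref{ex:top}, take $z=\alpha$ and
$v=\min\{\alpha,1-\alpha\}$. Then $G_h(m)=1-v\,\E|S_m|/(2\alpha Q)$, where
$S_m$ is a sum of $m$ independent signs. This function is nonincreasing and,
for large $q$, drops by order $q^{-1/2}$ between $(2-\theta)q$ and $2q$. In
Example~\ref{ex:smooth}, take a segment $[z-v,z+v]$ along which the second
derivative of $F$ stays away from zero. Then $G_h$ is monotone with
increments of order $Q^{-2}$. We choose $G$ decreasing and obtain a drop of
order $1/q$.

\section{Variations on the model}

\subsection{Many tasks and the role of the constraints}

The hard instances above have few tasks and vector-valued losses. When $F$
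is continuous, the lower bounds also hold with arbitrarily many tasks and
with losses in $\{e_1,\ldots,e_d\}$. To see this, replace each task by $L$
consecutive tasks that are constrained to take the same action, which keeps
$W=N$. Each loss vector is approximated by an average of $L$ vertices. For
large $L$ this changes all global losses by at most $\gamma/8$, and the
bound $\gamma/2$ becomes $\gamma/4$. For Example~\ref{ex:max}, the
construction for (ii) can be carried out with all slots in $\{0,1\}$, and
$L=6$ involves no error.

For convex losses and many tasks, the difficulty is due to the constraints.
Suppose that there are none, and that $F$ is convex with bounded
subgradients. Use (\ref{eq:pt}) without pins and with subgradients of $F$ in
place of $\nabla\Psi_s^\pi$. The tasks are then played independently, at a
cost $O(dMN)$ per round, and $\cJ_\Phi(z_t(\bX_t))\leq d/M$ by
(\ref{eq:kl}). With the learning rate tuned to the subgradients,
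Lemma~\ref{lem:jensen} gives $\E R_n\leq3d\,\omega_Mn+O(\sqrt{nM\ln N})$, and
$\omega_M$ vanishes as the number of tasks grows.

\subsection{Symmetric norms of real-valued losses}

Norms are the global losses considered by \cite{DLS07}. A general symmetric
norm is not a function of finitely many averages, but it can still be
classified. Let $\|\cdot\|$ be a monotone, rearrangement-invariant norm on
the step functions on $[0,1]$, with $\|1\|=1$. Define the global loss of
$(u_1,\ldots,u_M)\in[0,1]^M$ as the norm of the function equal to $u_j$ on
the $j$--th of $M$ equal intervals.

\begin{corollary}
Under Assumption~\ref{ass}, every $\epsilon>0$ is achievable with some finite
degree if and only if $\|\cdot\|$ is not equivalent to the supremum norm.
\end{corollary}

\begin{proof}
Let $\varphi(s)$ be the norm of the indicator of $[0,s]$. By monotonicity,
$\varphi(0+)\|f\|_\infty\leq\|f\|\leq\|f\|_\infty$, and the two norms are
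equivalent exactly when $\varphi(0+)>0$.

Suppose that $\varphi(0+)=0$. Rounding the task losses to $d$ equally spaced
levels changes the global loss by at most $1/(d-1)$. The rounded loss is a
function $F$ of the empirical distribution, and
$|F(a)-F(b)|\leq\varphi(\|a-b\|_1/2)$, so $F$ is continuous. We apply
Theorem~\ref{th:upper}, choosing first $d$ and then $q$ large enough.

If $\varphi(0+)>0$, take losses in $\{0,1\}$, for which $F=\varphi$. The
construction for (ii) with the points $0$ and $1/Q$ has all its slots in
$\{0,1\}$, so we may split each task into six as above. Its gap
$\gamma=4\theta\,|\varphi(1/(2Q))-\varphi(1/Q)/2|$ tends to
$2\theta\varphi(0+)>0$ as $k\to\infty$.
\end{proof}

\subsection{Two actions per task}

The trade-off does not depend on having many actions. The construction for
(ii) is explicit for the $\ell_p$ norm, so it can be run with $q=\nu$, that
is, with $N=2$. Its gap is then of order $\nu^{-1/p}$. Under
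Assumption~\ref{ass}, for $1<p<\infty$, no forecaster that takes $\epsilon$
as an input can thus reach a regret $\epsilon n$ in time
$2^{o(\epsilon^{-p})}\mathrm{poly}(M)$. Theorem~\ref{th:upper} does so in time
$2^{O(\epsilon^{-p})}\mathrm{poly}(M)$ on all graphs of bounded width.

For the max-loss a weaker assumption is enough. Let the tasks be the
vertices of a graph, with actions $\pm1$ and no constraints. In each round
draw an edge $(i,j)$ and a sign $\sigma$ uniformly. Give loss $1$ to action
$\sigma$ in task $i$ and to action $-\sigma$ in task $j$, and loss $0$ to all
other actions. The expected max-loss of $\bx$ is one minus half the fraction
of edges cut by $\bx$. Since the maximum cut problem is NP-hard, a
polynomial-time forecaster with regret $\mathrm{poly}(M)\sqrt n$ would imply
$\mathrm{NP}=\mathrm{RP}$. This is in line with \cite{BCET19}, and rules out a
polynomial-time implementation of the scheme of \cite[Section~8.2]{LPS09} for
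this loss.

\end{document}
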